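# A polynomial time (1+ε)-approximation algorithm for Wasserstein k-means with fixed k in any dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized (1+ε)-approximation algorithm for k-means clustering of n probability measures on ℝ^d, each with at most s atoms, under the 2-Wasserstein distance. The centers are unrestricted. For fixed k and ε, the running time is linear in n and d and polynomial in s. To our knowledge, no ratio below 2 was known in polynomial time, even for k = 2.

The main step computes a (1+ε)-approximate barycenter from O(ε⁻⁵ log 2s) random input measures, whatever the dimension, diameter and atom weights. For small fixed ε, we show that log s/(log log s)^{O(1)} samples are necessary. Under randomized Gap-ETH, the exponent of s in our running time is optimal up to a constant factor for k = 1. Under the same hypothesis, its growth with k is nearly optimal for small fixed ε.

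## 1. Introduction

Many data items are distributions rather than points. An image distributes mass over pixels, a document over word vectors, and a tissue sample over cell measurements. Such items are commonly compared by the cost of transporting one onto the other. For measures μ, ν on ℝ^d, the 2-Wasserstein distance is given by

$$W(\mu,\nu)^2=\min \mathbf E\,\|x-y\|^2 ,$$

where the minimum is over all couplings of x ∼ μ and y ∼ ν. Given a multiset P of n measures, the *Wasserstein k-means problem* asks for a set C of k measures that minimizes

$$\sum_{\mu\in P}\ \min_{\nu\in C}W(\mu,\nu)^2 .$$

The case k = 1 is the barycenter problem [2]. When every input has one atom, the problem is Euclidean k-means.

Kumar, Sabharwal and Sen [20] obtained a linear time approximation scheme for Euclidean k-means with fixed k. They used the fact that a constant number of random points of a cluster determine a good center for it, and they asked how far their method extends. We show that this fact is false for measures, but becomes true with a logarithmic number of samples. Guessing which sampled items belong to a cluster costs only a single exponential in the sample size. A logarithmic sample therefore gives polynomial time.

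### 1.1. Related work

The dependence on k and ε in [20] was later improved to 2^{Õ(k/ε)} [13], and there are nearly matching conditional lower bounds [8, 17]. Jaiswal, Kumar and Sen [16] replaced the pruning step of [20] by sampling proportional to squared distance. Ackermann, Blömer and Sohler [1] extended [20] to every dissimilarity whose one-center problem can be approximated from a sample of constant size. Theorem 5.4 shows that W² is not among these.

Barycenters are computable in polynomial time in fixed dimension and are NP-hard in general [3]. For k = 1, a polynomial time approximation scheme follows by restricting the support with the lemma of Inaba, Katoh and Imai [14] and solving a linear program. We do not claim this observation (Lemma 2.1) as new; we recall it from recent work of J. Wang and W. Xie.

For k ≥ 2, the methods in use are Lloyd-type heuristics and relaxations with recovery guarantees for separated data [25, 26]. Choosing the best k input measures gives ratio 2. The known barycenter coresets have size polynomial in d and in the number of atoms [6, 15], so enumerating their partitions takes time exponential in s.

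Dimension-free rates for empirical barycenters are known under strong regularity of the transport maps [21]. The work closest to our sampling theorem is stochastic mirror descent for barycenters on a fixed support [11]. Its error is additive and scales with the squared diameter of the support, which can be arbitrarily larger than the optimum.

### 1.2. Our contributions

We solve Wasserstein k-means within a factor 1+ε, with probability at least 1/2, in time

$$nd\,(2s)^{O(k\varepsilon^{-5}\log (k/\varepsilon))}$$

(Theorem 4.1). The same algorithm handles measures on any finite metric space, including k-median under the earth mover's distance. For k = 1, we need only O(ε⁻⁵ log 2s) random inputs and time d(2s)^{O(1/ε)} (Theorem 3.1).

We complement the algorithm with four lower bounds in ℝ^d.

- Under Gap-ETH, the exponent Θ(1/ε) is optimal for k = 1 (Theorem 5.2).
- For small fixed ε, every estimator needs log s/(log log s)^{O(1)} samples (Theorem 5.4).
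- Under Gap-ETH, for small fixed ε, time 2^{poly(k)}(nsd)^{O(k^{1−θ})} is impossible for every θ > 0 (Theorem 5.5).
- For small fixed ε, weighted subsets that preserve the cost of every center need (log s)^{ω(1)} measures (Theorem 5.6). Thus enumerating the partitions of such a coreset cannot give our result.

The idea behind the sampling theorem is a change of coordinates. We describe a center by the plan that transports one random input onto it, and we measure each entry of the plan by its *cost* instead of its mass. The plans within a given budget form a simplex, and a budget of the order of the optimum suffices. Up to a factor 1+ε, the objective is a Lipschitz convex function on this simplex. Multiplicative weights then minimizes it in logarithmically many steps, using one sample per step. The diameter never enters.

## 2. Preliminaries

We treat two settings together. In the *Euclidean setting*, the ground space X is ℝ^d and p = 2. In the *finite setting*, X is a metric space with at least two points, given by its distance matrix, and p ∈ {1, 2}.

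Let c(x,y) be the p-th power of the ground distance. A *measure* is a probability measure on X with finite support. Let W(μ,ν)^p be the minimum of **E** c(x,y) over couplings of μ and ν. Then W is a metric, and W(μ,ν)^p is convex in ν. Put

$$W(\mu,C)=\min_{\nu\in C}W(\mu,\nu),\qquad \Delta(P,C)=\sum_{\mu\in P}W(\mu,C)^p .$$

Let Δ_k(P) be the optimum over sets of k centers. It is attained, and centers with infinite support would not lower it [4].

We assume 0 < ε ≤ 1/2. Our running times count arithmetic operations, including square roots. Minimum cost flows and their optimal node potentials are computable in strongly polynomial time [22], and hence so is W.

### 2.1. Properties of the 1-means problem

Let Q be a finitely supported distribution on measures with at most s atoms, for example the uniform distribution on a cluster. Write

$$F(\nu)=\mathbf E_{\mu\sim Q}W(\mu,\nu)^p,\qquad F^*=\min_\nu F(\nu).$$

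By the triangle inequality, a random μ₀ ∼ Q satisfies

$$\mathbf E\,F(\mu_0)\le 4F^*. \tag{1}$$

The next lemma applies the argument of [14] to each atom of a barycenter.

**Lemma 2.1.** *In the Euclidean setting, draw μ₁,…,μ_t independently from Q. Let Y contain all points (x₁+⋯+x_t)/t with x_i an atom of μ_i. Then the expected minimum of F over measures on Y is at most (1+1/t)F\*.*

*Proof.* Fix an optimal ν\*, and an optimal coupling of ν\* with each measure in the support of Q. Draw y ∼ ν\*, and then draw x_i ∼ μ_i from these couplings, independently given y. Given μ₁,…,μ_t, the law ν′ of the average x̄ of the x_i is a measure on Y.

For a fresh μ ∼ Q, draw x ∼ μ in the same way. This couples μ with ν′, so **E** F(ν′) ≤ **E**‖x−x̄‖². Conditioned on y alone, the points x, x₁,…,x_t are independent and identically distributed. Hence

$$\mathbf E\|x-\bar x\|^2=(1+1/t)\,\mathbf E\|x-\mathbf E[x\mid y]\|^2\le(1+1/t)\,\mathbf E\|x-y\|^2=(1+1/t)F^*. \qquad\square$$

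The lemma supplies a support but not the weights, since ν′ depends on the unknown ν\*. We shall learn the weights using the following standard bound.

**Fact 2.2** ([5, Theorem 2.1]). *Give each of N experts weight 1, and let 0 < η ≤ 1/2. In each of T ≥ η⁻² ln N rounds, every expert incurs a loss ℓ ∈ [−1,1]. The learner pays the weighted mean of the losses, and each weight is then multiplied by 1−ηℓ. The learner's average loss exceeds that of any expert by at most 2η.*

## 3. A sampling algorithm for 1-means clustering

We begin with one cluster, where most of the work lies.

**Theorem 3.1.** *Algorithm Center (Figure 1) makes at most m independent draws from Q and returns a measure ν with **E** F(ν) ≤ (1+ε)F\*.*

- *In the Euclidean setting, m = O(ε⁻⁵ log 2s). The time is d(2s)^{O(1/ε)}, and ν has (2s)^{O(1/ε)} atoms.*
- *In the finite setting, m = O(ε^{−2p} log |X|). The time is polynomial in |X| and 1/ε.*

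*Proof.* Set

$$\gamma=\varepsilon/221,\qquad t=\lceil1/\gamma\rceil,\qquad K=4\gamma^{1-p},\qquad \eta=\gamma/K .$$

Fix for now a finite set Y ⊆ X and a measure μ₀ on Y. A *move* is a pair (x,y), where x is an atom of μ₀ and y ∈ Y∖{x}. Let 𝓜 be the set of moves, and equip ℝ^𝓜 with the norm

$$\|\pi\|=\sum_{(x,y)\in\mathcal M}c(x,y)\,|\pi(x,y)| .$$

A *plan* is a nonnegative vector π ∈ ℝ^𝓜. It is *feasible* if Σ_y π(x,y) ≤ μ₀(x) for every x. In that case, let ν_π be the measure obtained from μ₀ by sending mass π(x,y) from x to y for every move.

**Claim 3.2.** *Feasible plans satisfy W(ν_π, ν_π′)^p ≤ 2‖π−π′‖.*

*Proof.* Let π″ be the coordinatewise minimum of π and π′. Carrying out the remaining moves π−π″ turns ν_π″ into ν_π. So W(ν_π″, ν_π)^p ≤ ‖π−π″‖, and likewise for π′. The two norms add up to ‖π−π′‖. Now use the triangle inequality and (a+b)^p ≤ 2(a^p+b^p). □

For a measure μ and any π ∈ ℝ^𝓜, define

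$$\Phi_\mu(\pi)=\min_{\pi'\text{ feasible}}\big\{W(\mu,\nu_{\pi'})^p+K\|\pi-\pi'\|\big\}.$$

For a plan π, let π̂ be a nearest feasible plan. It is found by removing the excess at each x from its cheapest moves first. Note that π̂ does not depend on μ.

**Lemma 3.3.**

1. *Φ_μ is convex and K-Lipschitz, and Φ_μ(π) ≤ W(μ,ν_π)^p for feasible π.*
2. *Every plan π satisfies W(μ,ν_π̂)^p ≤ (1+γ)Φ_μ(π).*
3. *A subgradient of Φ_μ can be found by one minimum cost flow computation.*

*Proof.* Φ_μ is a partial minimum of a jointly convex function, and it is a minimum of K-Lipschitz functions. Taking π′ = π completes part 1.

For part 2, let π′ attain the minimum. Then ‖π̂−π′‖ ≤ ‖π̂−π‖ + ‖π−π′‖ ≤ 2‖π−π′‖. Claim 3.2 gives W(ν_π′, ν_π̂)^p ≤ 4‖π−π′‖. The assertion follows from the triangle inequality and

$$(a+b)^p\le(1+\gamma)(a^p+\gamma^{1-p}b^p).$$

For part 3, build an uncapacitated network with three kinds of nodes:

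- each atom x of μ₀, with the possibly negative supply μ₀(x) − Σ_y π(x,y);
- each move (x,y), with supply π(x,y);
- each atom z of μ, a sink with demand μ(z).

Join x and (x,y) in both directions at cost K·c(x,y). Add arcs x → z of cost c(x,z) and (x,y) → z of cost c(y,z).

In any flow, the amounts π′(x,y) sent from the nodes (x,y) to the sinks form a feasible plan. The net flow from x to (x,y) is π′(x,y) − π(x,y), and the arcs into the sinks carry a coupling of ν_π′ and μ. Conversely, every feasible plan and coupling give such a flow. So the minimum cost is Φ_μ(π). Since π enters only the supplies, and does so affinely, optimal node potentials yield a subgradient. □

> **Algorithm Center**
>
> 1. Draw μ₀. In the finite setting, let Y = X. In the Euclidean setting, draw t more measures, and let Y consist of the averages in Lemma 2.1 and the atoms of μ₀.
> 2. Draw t more measures, and let Z̄ be the mean of their distances W to μ₀. Set R = (4Z̄)^p. If R = 0 or 𝓜 is empty, return μ₀.
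> 3. Take as experts the zero plan and, for each move, the plan of norm R that uses only that move. Give each expert weight 1.
> 4. For i = 1,…,T, where T = ⌈η⁻² ln(|𝓜|+1)⌉:
>    - (a) Let π_i be the weighted mean of the experts.
>    - (b) Draw a fresh μ, and compute a subgradient g_i of Φ_μ at π_i.
>    - (c) Multiply the weight of each expert v by 1 − η⟨g_i,v⟩/(KR).
> 5. Let π be the average of π₁,…,π_T. Return ν_π̂.
>
> **Figure 1. The 1-means algorithm**

Scaling each expert by its own cost is in the spirit of multi-scale online learning [7].

Condition on Step 1, and let ν° minimize F among measures on Y. Put r = W(μ₀,ν°) and G = F(μ₀) − F(ν°) ≥ 0. A small sample need not estimate F(μ₀) well, because Q may have heavy tails. The next claim shows that the budget R is nevertheless adequate.

**Claim 3.4.** ***E** R ≤ 16F(μ₀), and G·Pr[R < r^p] ≤ 4γF(μ₀).*

*Proof.* Let Z = W(μ,μ₀) for μ ∼ Q, so that **E** Z^p = F(μ₀). The first bound is Jensen's inequality. For the second, assume r > 0. The event in question is Z̄ < r/4, and we have W(μ,ν°) ≥ |Z−r|.

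Suppose p = 2. Then

$$0\le G\le 2r\,\mathbf EZ-r^2\le(\mathbf EZ)^2 .$$

In particular r ≤ 2**E**Z, so the event implies Z̄ < **E**Z/2. By Chebyshev's inequality, this has probability at most 4F(μ₀)/(t(**E**Z)²). Multiplying by G gives the bound.

Suppose p = 1. Then 0 ≤ G ≤ **E**[2 min(Z,r) − r]. So min(Z,r) has mean at least r/2, and its variance is at most r²/4. By Chebyshev's inequality, the event has probability at most 4/t. Finally, G ≤ F(μ₀). □

Now condition on Step 2 as well. If R ≥ r^p, let π\* be the plan given by an optimal coupling of μ₀ and ν°. Otherwise let π\* = 0. In both cases π\* is feasible and has norm at most R, so it is a convex combination of the experts.

By Lemma 3.3(1), the losses ⟨g_i,v⟩/(KR) lie in [−1,1]. Fact 2.2 gives

$$\frac1T\sum_{i=1}^T\langle g_i,\pi_i-\pi^*\rangle\le2\eta KR=2\gamma R .$$

Let Φ = **E**_μ Φ_μ. The measure drawn in round i is independent of π_i. By the subgradient inequality, the i-th term therefore has expectation at least **E** Φ(π_i) − Φ(π\*). Convexity gives **E** Φ(π) ≤ Φ(π\*) + 2γR. By Lemma 3.3, the output ν satisfies

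$$\mathbf E\,F(\nu)\le(1+\gamma)\big(F(\nu_{\pi^*})+2\gamma R\big).$$

This also holds if the algorithm stops in Step 2, since then ν = ν_π\* = μ₀.

Average over Step 2 using Claim 3.4. Since F(ν°) ≤ F(μ₀), we get

$$\mathbf E\,F(\nu)\le(1+\gamma)\big(F(\nu^\circ)+36\gamma F(\mu_0)\big)\le F(\nu^\circ)+55\gamma F(\mu_0).$$

Finally, average over Step 1. We have **E** F(ν°) ≤ (1+γ)F\*, by Lemma 2.1 in the Euclidean setting and trivially in the finite one. With (1), this gives **E** F(ν) ≤ (1+221γ)F\*.

There are at most 1+2t+T draws, where T = O(γ^{−2p} log 2|Y|). In the Euclidean setting, |Y| ≤ s^t+s ≤ (2s)^t. Each round solves one flow problem on O(s|Y|) nodes. The stated bounds follow. □

## 4. An algorithm for k-means clustering

### 4.1. Outline

As in [20], we find the centers one at a time, each from a uniform sample of an unknown cluster. To reach small clusters we sample according to current cost, as in [16].

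A nearly optimal barycenter can be far from the optimal one. So the centers already found may lie close to members of other clusters, and those members will rarely be drawn. The analysis simply drops from each cluster the members that are already served well. Every remaining member is far from the current centers, and Theorem 3.1 applies to any subset of a cluster.

### 4.2. The algorithm

Let α = ε/8 and β = α²/(4k). Let m be the sample bound of Theorem 3.1 for accuracy α.

> **Algorithm Cluster(P, k, ε)**
>
> 1. Perform ⌈(2/β^m)^k⌉ independent trials. Each trial starts with C = ∅ and repeats the following k times, stopping early if Δ(P,C) = 0.
>    - (a) Draw m members of P independently, with probabilities proportional to W(μ,C)^p. If C is empty, draw uniformly.
>    - (b) Run Center with accuracy α on these draws, in order, and add its output to C.
> 2. Return the cheapest set C found.
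>
> **Figure 2. The k-means algorithm**

### 4.3. Correctness and running time

**Theorem 4.1.** *With probability at least 1/2, Algorithm Cluster returns at most k measures of cost at most (1+ε)Δ_k(P). Its running time is*

$$nd\,(2s)^{O(k\varepsilon^{-5}\log(k/\varepsilon))}$$

*in the Euclidean setting, and n·|X|^{O(kε^{−2p} log(k/ε))} in the finite setting.*

*Proof.* Fix optimal centers ν₁,…,ν_k, with clusters P₁,…,P_k. Call a nonempty set C *finished* if Δ(P,C) ≤ (1+ε)Δ_k(P). We track the following property after i steps of a trial.

**Invariant.** Either C is finished, or there is a set J of i indices such that Δ(P_j,C) ≤ (1+2α)Δ(P_j,{ν_j}) for all j ∈ J.

The invariant holds for i = 0. For i = k, it implies that C is finished. A finished set stays finished when centers are added.

**Lemma 4.2.** *Suppose the invariant holds for some i < k and C is not finished. Then there are j ∉ J and a nonempty P′ ⊆ P_j such that:*

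1. *each member of P′ is drawn with probability at least β/|P′|;*
2. *each μ ∈ P_j∖P′ has W(μ,C) ≤ W(μ,ν_j).*

*Proof.* If C is empty, take P′ = P_j to be a largest cluster. Otherwise, for j ∉ J, put

$$r_j=W(\nu_j,C),\qquad P_j'=\{\mu\in P_j: W(\mu,C)\ge W(\mu,\nu_j)\}.$$

For μ ∈ P′_j, the triangle inequality gives

$$r_j/2\le W(\mu,C)\le W(\mu,\nu_j)+r_j. \tag{2}$$

The upper bound in (2), the invariant and Minkowski's inequality imply

$$\Delta(P,C)^{1/p}\le\big((1+2\alpha)\Delta_k(P)\big)^{1/p}+\Big(\sum_{j\notin J}|P_j'|\,r_j^p\Big)^{1/p}.$$

Suppose the last sum were at most α^pΔ(P,C). Then Δ(P,C) ≤ (1+2α)(1−α)⁻²Δ_k(P) ≤ (1+ε)Δ_k(P), and C would be finished.

So some j ∉ J has |P′_j| r_j^p > α^pΔ(P,C)/k. By the lower bound in (2), each member of P′_j is drawn with probability at least (r_j/2)^p/Δ(P,C) ≥ β/|P′_j|. Take P′ = P′_j. □

By the lemma, the law of one draw is a mixture that gives weight β to the uniform distribution on P′. With probability β^m, all m draws come from this component. Conditioned on that event, they are independent and uniform on P′.

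Apply Theorem 3.1, and apply Markov's inequality to the nonnegative excess F(ν) − F\*. With conditional probability at least 1/2, the new center ν satisfies

$$\Delta(P',\{\nu\})\le(1+2\alpha)\Delta(P',\{\nu_j\}).$$

Together with part 2 of the lemma, this lets us add j to J.

A trial therefore succeeds with probability at least (β^m/2)^k, and some trial succeeds with probability at least 1−1/e. There are (k/ε)^{O(mk)} trials. Each makes mk draws, calls Center k times and computes nk transport distances. Substituting the bounds of Theorem 3.1 gives the running times. □

## 5. Lower bounds

This section concerns the Euclidean setting. The time lower bounds are for randomized Turing machines on rational inputs.

We use randomized Gap-ETH [10]. By the linear size reductions of [23], it gives constants c₀, δ > 0 and an integer D such that neither of these tasks can be done in time O(2^{c₀N}):

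- **(G1)** Given a 3-CNF formula with N variables, each in at most D clauses, decide whether it is satisfiable or every assignment violates at least δN clauses.
- **(G2)** Given a multigraph with N edges and degrees at most D, estimate its maximum cut within δN.

Our first three constructions use uniform measures on group orbits. Khot and Naor [19] used such measures to prove non-embeddability results.

**Lemma 5.1.** *Let a finite group act on ℝ^d by linear isometries, and let each μ ∈ P be uniform on an orbit O_μ. Then W(μ,ν)² ≥ **E**_{y∼ν} dist(y,O_μ)² for every ν, with equality if ν is uniform on an orbit. Consequently,*

$$\Delta_k(P)=\min_{y_1,\dots,y_k\in\mathbb R^d}\ \sum_{\mu\in P}\min_j \operatorname{dist}(y_j,O_\mu)^2 .$$

*Proof.* Every coupling sends each y into O_μ, which gives the inequality. For equality, let x ∈ O_μ be nearest to y, and use the coupling (gx,gy) with g a uniform group element. This also proves "≤" in the formula. For "≥", draw y_j from the j-th center, and note that a minimum of expectations is at least the expectation of the minimum. □

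### 5.1. The dependence on ε

**Theorem 5.2.** *Under randomized Gap-ETH, there is c₁ > 0 such that, for every sufficiently small fixed ε, no algorithm finds a (1+ε)-approximate barycenter in time O((nsd)^{c₁/ε}).*

*Proof.* Take an instance (V,E) of (G2) without isolated vertices, and let B = ⌊δ/(3D²ε)⌋. Split E into groups E₁,…,E_B of at most ⌈N/B⌉ edges. Let V_j be the set of endpoints of E_j, and let d_v be the number of sets V_j that contain v.

Use two coordinates v, v′ for each vertex, and one coordinate for each edge. An element a ∈ {±1}^V multiplies coordinates v and v′ by a_v, and the coordinate of an edge uv by a_u a_v. Let P consist of the uniform measures on the orbits of the 2B vectors

$$x_j=D\sum_{v\in V_j}e_v+\sum_{f\in E_j}e_f,\qquad x_j'=D\sum_{v\in V_j}e_{v'}-\sum_{f\in E_j}e_f .$$

Then s ≤ 4^{⌈N/B⌉} and d ≤ 5N. The squared norms of these vectors add up to some S ≤ 6D²N.

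By Lemma 5.1 and the centroid formula, Δ₁(P) = S − U/(2B), where U is the largest squared norm of a sum of orbit representatives. That is, U is the maximum, over group elements a^j and b^j, of

$$D^2\sum_v\Big[\Big(\sum_{j:v\in V_j}a^j_v\Big)^2+\Big(\sum_{j:v\in V_j}b^j_v\Big)^2\Big]+\sum_j\sum_{uv\in E_j}\big(a^j_ua^j_v-b^j_ub^j_v\big)^2 .$$

Suppose the d_v signs a^j_v at a vertex disagree. Making them equal gains at least 4D² in the first sum and loses at most 4D in the second. The same holds for b. So we may take all a^j = a and all b^j = b.

An edge then contributes 4 if the signs a_v b_v cut it, and 0 otherwise. Hence U = 2D²Σ_v d_v² + 4·maxcut.

The cost of a (1+ε)-approximate barycenter thus determines the maximum cut within BεS/2 ≤ δN. Building the instance, running the algorithm and evaluating its output take time 2^{O((c₁+ε)N)}. For small c₁ and ε, this contradicts (G2). □

### 5.2. The sample size

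We want a barycenter to store a long string, of which each input measure tests a few bits. We split the string into two additive shares, so that it is stored in a coupling and is invisible in the marginals. The tests use PCPs of proximity.

We need the following theorem of Dinur [9], which builds on work of Ben-Sasson and Sudan. For every δ′ > 0 there is a constant q with this property. From a circuit of size N, one can construct in polynomial time a nonadaptive verifier that tosses O(log N) coins and reads q bits from the input and from a proof of length N·polylog N. Every satisfying input has a proof that is always accepted. An input at relative distance at least δ′ from all satisfying inputs is accepted with probability at most 1/2, whatever the proof.

**Lemma 5.3.** *There is a constant A ≥ 2 such that, for all large M, one can construct in time 2^{M·polylog M} a group of order at most 2^{M·polylog M}, acting by linear isometries, and the following orbits of rational vectors.*

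- *Two mutually orthogonal orbits H₁ and H₂. Each h ∈ H = H₁+H₂ has ‖h‖² = A and carries a label σ(h) ∈ {0,1}^M.*
- *For each clause ψ of at most three literals on M variables, an orbit O_ψ of vectors of squared norm at most 2.*

*They have two properties.*

1. *For h ∈ H and x ∈ O_ψ, we have ⟨h,x⟩ ≤ 2. If σ(h) violates ψ, then ⟨h,x⟩ ≤ 3/2.*
2. *For every σ ∈ {0,1}^M there is h ∈ H such that max_{x∈O_ψ}⟨h,x⟩ = 2 for every clause ψ that σ satisfies.*

*Proof.* Let Enc be a systematic binary code for M-bit messages, with constant rate, constant relative distance and a linear size encoder [24]. Write clauses as M-bit strings. A circuit of size M·polylog M accepts exactly the pairs (Enc ψ, Enc σ) such that σ satisfies ψ. Take its verifier, with δ′ equal to a quarter of the relative distance of the code. We may assume that its set Ω of coin outcomes has square cardinality.

Let Acc(u,w,z) be the acceptance probability on input (u,w) and proof z. For each ω ∈ Ω, expand the decision predicate in the Fourier basis. This gives

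$$\mathrm{Acc}(u,w,z)=\frac1{|\Omega|}\sum_{\omega}\sum_{I\subseteq[q]}a_{\omega,I}\,\chi_{\omega,I}(u,w,z),\qquad \sum_I a_{\omega,I}^2\le1,$$

where χ_{ω,I} is the ±1 parity of the queried bits indexed by I.

Use one coordinate for each pair (ω,I), and one *tag* coordinate e_w for each string w. The group consists of the pairs (w,z) under addition modulo 2. The element (w,z) multiplies coordinate (ω,I) by χ_{ω,I}(0,w,z), and it sends e_{w′} to e_{w′+w}. Define:

- H₁, the orbit of the vector with all (ω,I) coordinates equal to |Ω|^{−1/2} and no tag;
- H₂, the set of tags;
- O_ψ, the orbit of the vector with coordinates |Ω|^{−1/2} a_{ω,I} χ_{ω,I}(Enc ψ,0,0) and tag e₀.

The norm conditions hold with A = 2^q+1.

For h = h₁+e_{w₂}, fix a group element (w₁,z₁) that produces h₁. Let σ(h) be a message whose codeword is nearest to w₁+w₂. If x ∈ O_ψ is produced by (w,z), then

$$\langle h,x\rangle=\mathrm{Acc}(\mathrm{Enc}\,\psi,\ w+w_1,\ z+z_1)+[w=w_2].$$

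This is at most 2, and at most 1 unless w = w₂.

Suppose w = w₂ and σ(h) violates ψ. Every satisfying input has a clause other than ψ or an assignment other than σ(h). It therefore differs from (Enc ψ, w₁+w₂) in at least half the minimum distance of the code. So Acc ≤ 1/2, which proves property 1.

For property 2, take (w₁,z₁) = (0,0) and w = w₂ = Enc σ, and let z be a correct proof. □

**Theorem 5.4.** *There is ε₀ > 0 such that the following holds for all large s. Suppose an estimator makes m draws and, for every d and every Q on measures with at most s atoms, achieves F(ν) ≤ (1+ε₀)F\* with probability at least 1/2. Then m ≥ log s/(log log s)^{O(1)}.*

*Proof.* Choose M = log s/(log log s)^{O(1)} so that the orbits of Lemma 5.3 have at most s points. Suppose m ≤ M/2.

Pick σ ∈ {0,1}^M uniformly, and let ψ_i be the one-literal clause stating that variable i equals σ_i. The distribution Q gives probability 1/4 to each of the uniform measures on the scaled orbits 128·H₁ and 128·H₂. It gives probability 1/(2M) to the uniform measure on each O_{ψ_i}.

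Fix a point y, and let 128h₁, 128h₂ and x_i be its nearest points in these orbits, with a fixed rule for ties. The vector h = h₁+h₂ does not depend on σ. Let err(y) be the fraction of positions where σ(h) and σ differ, and let x̄ be the mean of the x_i.

Let S = O(1) be the Q-average of the squared norms of the orbits, and put S₀ = S − 32²A. By the centroid formula and property 1, the Q-average of the squared distances from y to the orbits is at least

$$S-\|32h+\bar x/2\|^2=S_0-32\langle h,\bar x\rangle-\|\bar x\|^2/4\ \ge\ S_0-64+16\,\mathrm{err}(y)-\tfrac12 .$$

The centroid of the representatives given by property 2 shows that F\* ≤ S₀ − 64. So Lemma 5.1 gives

$$F(\nu)-F^*\ge16\,\mathbf E_{y\sim\nu}\,\mathrm{err}(y)-\tfrac12 .$$

Given the draws and the estimator's coins, at least M/2 bits of σ remain independent and uniform. By Hoeffding's inequality, each fixed y has err(y) < 1/8 with probability at most e^{−M/16}. So, except with probability 2e^{−M/16}, at least half the mass of ν has err(y) ≥ 1/8. In that case F(ν) − F\* ≥ 1/2. Since F\* = O(1), this contradicts the guarantee for a small constant ε₀. □

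### 5.3. The dependence on k

**Theorem 5.5.** *Under randomized Gap-ETH, there is ε₀ > 0 such that, for every θ > 0, Wasserstein k-means has no (1+ε₀)-approximation in time 2^{poly(k)}(nsd)^{O(k^{1−θ})}.*

*Proof.* Take an instance of (G1), and split its variables into k ≤ N groups of at most M = ⌈N/k⌉ variables. Set L = 20A and τ = min(1/2, δ/(16LD)). Let Λ be an integer constant with 2τ²Λ ≥ 12288DL².

Use k mutually orthogonal *blocks*. Block j holds a copy of Lemma 5.3 for the j-th group of variables, and one extra axis e_j that the group action fixes. The product of the k groups acts on the whole space. The inputs are the uniform measures on the following orbits.

- For each j, take ΛM copies of the *pair* of orbits Le_j+H₁ and Le_j+H₂ in block j.
- For each clause φ, take the orbit Σ_j (Le_j+O_{φ_j}). The sum runs over the at most three groups that φ meets, and φ_j is the part of φ in group j. Its vectors have a common squared norm ρ_φ ≤ 3(L²+2) ≤ 4L².

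By Lemma 5.1, we may treat centers as points. Call Le_j+h/2, with h ∈ H in block j, a *standard center*. It serves its pair at total cost A/2.

Put t_φ = ρ_φ − L² + A/4 − 2, so that t_φ+1/2 ≤ 4L². If φ meets group j, the squared distance from this center to a vector of the clause orbit is t_φ+2−⟨h,x⟩, where x ∈ O_{φ_j}. Otherwise it is t_φ+2+2L². By property 2, a satisfiable formula therefore gives cost at most

$$T_0=k\Lambda MA/2+\sum_\varphi t_\varphi=O(N).$$

Now suppose every assignment violates at least δN clauses, and take any k centers. Block j *owns* the centers within distance L/2 of Le_j; these balls are disjoint. A block is *good* if it owns exactly one center, and that center is within τ of a standard center of the block. Let b be the number of other, *bad*, blocks. Exactly b centers are not owned by good blocks, and we call them *stray*.

*Cost of the pairs.* An orbit of a pair pays at least (L/2−√A)² ≥ A+2 to any center that its block does not own. A pair served by a single center y pays A/2 + 2‖y−y₀‖², for some standard center y₀. So a block owning exactly one center pays at least A/2 per pair, and at least A/2+2τ² if it is bad. Blocks owning several centers are no more numerous than blocks owning none, and the latter pay at least A+2 per pair. Thus the pairs cost at least ΛM(kA/2+2τ²b) in total.

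*Cost of the clauses.* Assign the variables of each good block according to σ(h), and the others arbitrarily. Moving a center by τ lowers a lower bound of at most 4L² on a squared distance by at most 4Lτ. By property 1, a clause served from a good block therefore pays at least t_φ − 4Lτ, plus 1/2 if it is violated.

Call a clause *exceptional* if a stray center y serves one of its vectors x at cost below t_φ+1/2. Then 2⟨x,y⟩ − ‖y‖² > L²/2. Since ‖x‖ ≤ 2L, we get ‖y‖ < 4L, and the projection of y on the blocks of the clause has norm above L/8. So y has squared norm above L²/192 in one of these blocks.

A given y has at most 3072 such blocks, and each block meets at most DM clauses. Hence there are at most 3072DMb exceptional clauses, and each saves at most 4L². By the choice of Λ, the excess cost of the pairs covers these savings.

The total cost is thus at least T₀ + δN/2 − 4LτDN ≥ T₀ + δN/4. This is a constant relative gap.

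Finally, nsd ≤ 2^{(N/k)·polylog N}. Take k = ⌈N^a⌉ for a small enough constant a > 0. The assumed algorithm then decides (G1) in time 2^{o(N)}, a contradiction. □

### 5.4. Coresets

**Theorem 5.6.** *There are ε₀ > 0 and, for infinitely many s, a set P of measures with at most s atoms that has the following property. Any weighted subset of P that preserves Δ(P,{ν}) within a factor 1±ε₀, for all ν with at most s atoms, has size (log s)^{ω(1)}.*

*Proof.* We use Efremenko's binary linear three-query locally decodable codes [12], in the normal form of [18]. They encode σ ∈ {0,1}^M by ℓ = 2^{M^{o(1)}} bits. For each i, there are Ω(ℓ) disjoint sets of at most three positions, each with parity σ_i in the codeword of every σ.

Take one coordinate for each literal on the ℓ positions. Let ν_σ be uniform on the ℓ unit vectors of the literals that the codeword of σ makes true.

For each set belonging to i, write "the parity is 0" as at most four clauses, one excluding each odd assignment. The measure μ_i puts mass 1/(4ℓ) on the indicator vector of each such clause, and its remaining mass at the origin. Let P = {μ₁,…,μ_M}, so s = O(ℓ).

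Inner products between atoms of μ_i and ν_σ are 0 or 1. Each true literal has enough mass to serve all its clauses. So the largest expected inner product over couplings is the total mass of the satisfied clauses. Exactly one clause per set fails if σ_i = 1, and none fails if σ_i = 0. Hence

$$W(\mu_i,\nu_\sigma)^2=a_i+b_i\sigma_i,\qquad 0\le a_i\le4,\quad b_i=\Omega(1).$$

A weighted subset of size at most M/2 reports the same cost for σ = 0 and for the indicator of its complement. The true costs differ by a factor 1+Ω(1). So more than M/2 = (log s)^{ω(1)} measures are needed. □

## 6. Concluding remarks

We have not determined the dependence on ε for k ≥ 2, nor the best power of 1/ε in Theorem 3.1. We do not expect ε⁻⁵ to be optimal in either place. Our centers may have (2s)^{O(1/ε)} atoms, and the results do not cover the variant in which each center must have a prescribed small support. We also leave open whether the ordinary barycenter of O(log s) samples is nearly optimal for the population.

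## References

[1] M. R. Ackermann, J. Blömer, C. Sohler. Clustering for metric and nonmetric distance measures. *ACM Trans. Algorithms*, 2010.

[2] M. Agueh, G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.

[3] J. Altschuler, E. Boix-Adserà. Wasserstein barycenters can be computed in polynomial time in fixed dimension. *JMLR*, 2021. Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.*, 2022.

[4] E. Anderes, S. Borgwardt, J. Miller. Discrete Wasserstein barycenters: optimal transport for discrete data. *Math. Methods Oper. Res.*, 2016.

[5] S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.

[6] V. Braverman et al. The power of uniform sampling for coresets. *FOCS*, 2022.

[7] S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Online auctions and multi-scale online learning. *EC*, 2017.

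[8] V. Cohen-Addad, Karthik C. S., D. Saulpic, C. Schwiegelshohn. Near-optimal bounds for parameterized Euclidean k-means. arXiv:2603.28268.

[9] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.

[10] I. Dinur. Mildly exponential reduction from gap-3SAT to polynomial-gap label-cover. *ECCC*, 2016. P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

[11] D. Dvinskikh. Stochastic approximation versus sample average approximation for Wasserstein barycenters. *Optim. Methods Softw.*, 2022.

[12] K. Efremenko. 3-query locally decodable codes of subexponential length. *SIAM J. Comput.*, 2012.

[13] D. Feldman, M. Monemizadeh, C. Sohler. A PTAS for k-means clustering based on weak coresets. *SoCG*, 2007.

[14] M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*, 1994.

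[15] Z. Izzo, S. Silwal, S. Zhou. Dimensionality reduction for Wasserstein barycenter. *NeurIPS*, 2021.

[16] R. Jaiswal, A. Kumar, S. Sen. A simple D²-sampling based PTAS for k-means and other clustering problems. arXiv:1201.4206.

[17] Karthik C. S., D. Minzer. Almost optimal lower bounds under Almost ETH for approximating Euclidean k-means. arXiv:2611.14892.

[18] J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.

[19] S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.

[20] A. Kumar, Y. Sabharwal, S. Sen. A simple linear time (1+ε)-approximation algorithm for k-means clustering in any dimensions. *FOCS*, 2004.

[21] T. Le Gouic, Q. Paris, P. Rigollet, A. Stromme. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. *J. Eur. Math. Soc.*, 2023.

[22] J. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Oper. Res.*, 1993.

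[23] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.

[24] D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inform. Theory*, 1996.

[25] I. Verdinelli, L. Wasserman. Hybrid Wasserstein distance and fast distribution clustering. arXiv:1812.11026.

[26] Y. Zhuang, X. Chen, Y. Yang. Wasserstein K-means for clustering probability distributions. *NeurIPS*, 2022.
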